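\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathrm P}
\newcommand{\Qb}{\mathrm Q}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\ml}{\hat\rho_{\mathrm{ML}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Determinantal point processes\\ and optimal inference for the intensity}
\author{Claude}
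\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine how accurately the intensity of a stationary determinantal point
process (DPP) can be estimated from one realization. For every spectral
density, and every convex window containing at least one point on average, a
fixed weighted count is optimal among all estimators up to a factor depending
only on the dimension. We also find exact asymptotic bounds. The usual count
is efficient when the DPP is not hyperuniform. When the spectral density is
the indicator of a set of finite perimeter, the count has efficiency zero, and
on a ball of radius $R$ the weights $\sqrt{R^2-|x|^2}$ are efficient. For the
sine process, the jinc-like process and their analogues in all dimensions,
observed on a ball, we prove local asymptotic normality at the rate
$R^{(d+1)/2}$ and show that the exact maximum likelihood estimate is
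asymptotically this weighted count.
\end{abstract}

\section{Introduction}

The intensity of a stationary point process is nearly always estimated by the
number of observed points divided by the volume of the window. This paper asks
whether anything better can be done for a determinantal point process (DPP),
and what the likelihood does when the repulsion is as strong as the model
allows.

\subsection{Background and aim of the paper}

Lavancier, M{\o}ller and Rubak (2015), whose extended version we cite as LMR,
made DPPs into a class of statistical models. A stationary model is given by a
spectral density $\varphi:\R^d\to[0,1]$, and the intensity is
$\rho=\int\varphi$. Their global index of repulsiveness is maximal exactly when
$\varphi$ is an indicator function. These DPPs are hyperuniform: the variance
of the count in a large ball is of smaller order than the volume. The
indicator of a ball gives what LMR call the most repulsive DPP; see also
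Biscio and Lavancier (2016) and M{\o}ller and O'Reilly (2021). The case is
relevant in practice, as the model fitted to the termite mounds in Section~5.7
of LMR is close to it.

LMR estimate $\rho$ by the count. In their Section~5.1.1 they argue
heuristically that the maximum likelihood estimate (MLE) is close to the
count, both for weak and for very strong repulsion. Asymptotic normality has
since been proved for the count and for other estimators (Biscio and
Coeurjolly, 2016; Biscio and Lavancier, 2017), but those results give no lower
bounds. Poinas and Lavancier (2023) approximate the likelihood on growing
windows when $\sup\varphi<1$, which excludes hyperuniform models. Baraud
(2013) and Brunel et al.\ (2017) obtain risk bounds from independent
replicates. We know of no information bound or likelihood expansion for one
realization of a hyperuniform DPP.

The aims of this paper are:
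\begin{enumerate}
\item[(i)] to find the best attainable accuracy for $\rho$ up to a constant,
  for every $\varphi$, without regularity conditions or asymptotics
  (Theorem~\ref{thm:all});
\item[(ii)] to find the exact asymptotic bound and an estimator attaining it
  (Theorem~\ref{thm:lan} and Corollary~\ref{cor:minimax});
\item[(iii)] to describe the exact likelihood and the MLE for the most
  repulsive DPP (Theorem~\ref{thm:mle}).
\end{enumerate}

\subsection{Counts versus weighted counts}

As an illustration, let the most repulsive planar DPP $X$ be observed in the
disc $|x|\le R$, and let $\bar N=\rho\pi R^2$. We show that the MLE is
asymptotically equivalent to
\[
\tilde\rho=\frac{3}{2\pi R^3}\sum_{x\in X,\ |x|\le R}\sqrt{R^2-|x|^2},
\qquad \Var(\tilde\rho/\rho)\sim\tfrac34\bar N^{-3/2},
\]
and that this variance cannot be improved in the local minimax sense. The
efficiency of the count relative to the MLE tends to zero, on rectangles as
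well as on discs. So the count and the MLE are both close to $\rho$, but their
difference is of larger order than the standard error of the MLE.

The behaviour of \emph{linear} estimators is largely known. Weights of this
type are optimal among linear estimators of the mean of a time series whose
spectrum vanishes at zero (Adenstedt, 1974; Samarov and Taqqu, 1988), and our
weight is the mean exit time of a Cauchy process from a ball, up to a constant
(Getoor, 1961). For fluctuations of linear statistics of DPPs, see Soshnikov
(2002), Bardenet and Hardy (2020) and Deleporte and Lambert (2021). The
logarithmic excess in the variance of the count is computed in Gioev and Klich
(2006) and Torquato et al.\ (2008). What is new here is that no other function
of the point pattern does better. This is not a general property of regular
point processes: the spacing of a randomly translated lattice can be read off
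without error.

\subsection{Outline}

Section~\ref{sec:background} gives definitions and a bound on the Hellinger
distance between DPPs. Sections~\ref{sec:all}--\ref{sec:mle} treat (i)--(iii),
and Section~\ref{sec:conclusion} discusses what is left open. The proofs are
in Appendices~\ref{app:hellinger}--\ref{app:mle}.

\section{Definition, moments, and Hellinger distances for stationary DPPs}
\label{sec:background}

\subsection{Definition and moments}

Write $\hat f(\xi)=\int f(x)\e^{-2\pi\ii x\cdot\xi}\dd x$, and let $\check m$
denote the inverse transform of $m$. The operator $m(D)$ multiplies $\hat f$
by $m$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the
Hilbert--Schmidt norm.

A \emph{spectral density} is a Borel function $\varphi:\R^d\to[0,1]$ with
$0<\rho=\int\varphi<\infty$. It defines a stationary DPP $X$ with product
densities $\det[C_0(x_i-x_j)]$, where $C_0=\check\varphi$ may be complex (LMR,
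Section~3.2). In this paper a stationary DPP always means one of this form. We
observe $X_S=X\cap S$, where $S$ is a convex body, that is, a compact convex
set with interior points. Let $\iota:L^2(S)\to L^2(\R^d)$ be the inclusion.
The law $\Pb_\varphi$ of $X_S$ is that of the DPP with the trace class operator
$K_\varphi=\iota^*\varphi(D)\iota$ as kernel. We write $\Pb_\Omega$ when
$\varphi=1_\Omega$.

For bounded real $f$ with compact support, the first two product densities
give $\E\sum_{x\in X}f(x)=\rho\int f$ and
\begin{equation}\label{e:var}
\Var\sum_{x\in X}f(x)=\int|\hat f(q)|^2s(q)\dd q,\qquad
s(q)=\int\varphi(\xi)\{1-\varphi(\xi+q)\}\dd\xi .
\end{equation}
The function $s$ is even, and $s(0)=0$ if and only if $\varphi$ is almost
everywhere an indicator.

\subsection{Two estimators}

Let $N$ be the number of points in $X_S$. The \emph{count} is
$\hat\rho=N/|S|$. Put
\[
w(y)=(1-|y|^2)_+^{1/2},\qquad \int w=\omega_{d+1}/2,
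\]
where $\omega_k$ is the volume of the unit ball in $\R^k$. Let $w_S$ be $w$
composed with an affine map taking the ellipsoid of maximal volume in $S$ onto
the unit ball. The \emph{weighted count} is
\[
\tilde\rho=\sum_{x\in X_S}w_S(x)\Big/\int w_S ,
\]
and $\sigma_S(\varphi)$ denotes its standard deviation. Both estimators are
unbiased and need no knowledge of $\varphi$. Since $\hat w(q)$ is proportional
to $J_{(d+1)/2}(2\pi|q|)/|q|^{(d+1)/2}=O(|q|^{-d/2-1})$, we have
\begin{equation}\label{e:half}
\int(1+|q|)|\hat w(q)|^2\dd q<\infty,
\end{equation}
that is, $w$ belongs to the Sobolev space $H^{1/2}$.

\subsection{Exponential tilting}\label{sec:tilt}

To \emph{tilt} a point process by $f$ is to reweight its law by
$\exp\sum_{x\in X}f(x)$ and normalize. Two known facts will be used. First, a
DPP with trace class kernel $K$, tilted by a constant $t$, is the DPP with
kernel $\chi_t(K)$, where
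\[
\chi_t(\lambda)=\e^t\lambda/(1-\lambda+\e^t\lambda).
\]
This is immediate from the Bernoulli representation of Hough et al.\ (2006).
Second, let the kernel be a locally trace class orthogonal projection $\Pi$,
and let $f$ be bounded and real with compact support. The tilted process is
then the DPP whose kernel is the orthogonal projection $\Pi_f$ onto
$\e^{f/2}\Ran\Pi$ (Bufetov, 2012). Hence
\begin{equation}\label{e:second}
\frac{\mathrm d^2}{\mathrm dt^2}\log\E\exp\Big(t\sum_{x\in X}f(x)\Big)
=\|(I-\Pi_{tf})f\Pi_{tf}\|_2^2=\tfrac12\|[\Pi_{tf},f]\|_2^2 ,
\end{equation}
since each expression is the variance of $\sum f(x)$ under the tilted law.

\subsection{Hellinger distances}

Let $\dH(\Pb,\Qb)^2=\int(\sqrt{\mathrm d\Pb}-\sqrt{\mathrm d\Qb})^2$. Then
$|\Pb(A)-\Qb(A)|\le\dH(\Pb,\Qb)$ for every event $A$. The next result is
verified in Appendix~\ref{app:hellinger}. It is a variant of estimates by
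Powers and St{\o}rmer (1970) for fermionic states and by Baraud (2013) for
DPPs. The freedom to choose the extension in (a) and the factors in (b) is
what we shall exploit.

\begin{proposition}\label{prop:hell}
Let $\Pb_1,\Pb_2$ be DPPs on $S$ with trace class kernels $0\le K_1,K_2\le I$.
\begin{enumerate}
\item[(a)] If $K_i=\iota^*\Pi_i\iota$ for orthogonal projections $\Pi_i$ on
  $L^2(\R^d)$, then $\dH(\Pb_1,\Pb_2)\le2\|\Pi_1-\Pi_2\|_2$.
\item[(b)] If $K_i=V_i^*V_i$ and $I-K_i=Y_i^*Y_i$ for operators
  $V_i,Y_i:L^2(S)\to L^2(\R^d)$, then
  $\dH(\Pb_1,\Pb_2)^2\le4\|V_1-V_2\|_2^2+4\|Y_1-Y_2\|_2^2$.
\end{enumerate}
\end{proposition}

\section{A lower bound for every model and window}\label{sec:all}

The following theorem, proved in Appendix~\ref{app:all}, says that at each
$\varphi$ the error of the weighted count is of the best possible order.

\begin{theorem}\label{thm:all}
There is a constant $c\in(0,1)$, depending only on $d$, with the following
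property. For every convex body $S$ and every spectral density $\varphi$ with
$\rho|S|\ge1$, there is a spectral density $\varphi'$, with intensity $\rho'$,
such that
\[
\rho'-\rho\ge c\,\sigma_S(\varphi),\qquad
\sigma_S(\varphi')\le\sigma_S(\varphi)/c,\qquad
\dH(\Pb_\varphi,\Pb_{\varphi'})\le1/4 .
\]
\end{theorem}

Two consequences are immediate. No value is within a distance less than
$c\,\sigma_S(\varphi)/2$ of both $\rho$ and $\rho'$. So under one of the two
models, any estimator has an error of at least $c^2/2$ standard deviations of
$\tilde\rho$, with probability at least $3/8$. Further, suppose a confidence
interval has coverage at least $0.95$ for all stationary DPPs. Then under
\emph{every} $\varphi$ as in the theorem, its length is at least
$c\,\sigma_S(\varphi)$ with probability at least $0.65$.

\begin{remark}
Let $S_R=RS$. By \eqref{e:var} and \eqref{e:subadd} below,
$\sigma_{S_R}(\varphi)^2$ is comparable to $R^{-d}$ times the average of $s$
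over $|q|\le1/R$. The optimal error is thus of order $R^{-d/2}$ when $s(0)>0$,
and of order $R^{-(d+\alpha)/2}$ when $s(q)$ is comparable to $|q|^\alpha$ near
zero. Indicators of sets of finite perimeter give $\alpha=1$, while sets with
fractal boundaries may give $0<\alpha<1$.
\end{remark}

\section{Asymptotic efficiency}\label{sec:lan}

From now on the window is $S_R=RS$ and $R\to\infty$. Recall that a set $\Omega$
of finite volume has \emph{finite perimeter} if the distributional gradient of
$1_\Omega$ is $-n\gamma$, where $\gamma$ is a finite measure and $n$ is a field
of unit vectors (Maggi, 2012). Then $\Per(\Omega)=\gamma(\R^d)$. For a
Lipschitz domain, $\gamma$ is surface measure and $n$ is the outer normal.

We distinguish two cases.
\begin{enumerate}
\item[(I)] $s(0)>0$ and $S$ is any convex body. Put
\[
\sigma_R^2=\frac1{|S_R|}\int\varphi(1-\varphi),\qquad
\Delta_R=\frac{\hat\rho-\rho}{\sigma_R}.
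\]
\item[(II)] $\varphi=1_\Omega$, where $\Omega$ has finite perimeter, and $S$ is
the unit ball. Put
\begin{equation}\label{e:sigma}
\sigma_R^2=\frac{\Per(\Omega)}{2\pi\omega_{d+1}R^{d+1}},\qquad
\Delta_R=\frac{\tilde\rho-\rho}{\sigma_R}.
\end{equation}
\end{enumerate}
Ellipsoidal windows reduce to (II) by an affine transformation. The next
theorem and its corollary are proved in
Appendices~\ref{app:I}--\ref{app:cor}.

\begin{theorem}\label{thm:lan}
In both cases, $\Delta_R$ converges under $\Pb_\varphi$ to $N(0,1)$, in
distribution and with all moments. For each $h\in\R$ there are spectral
densities $\varphi_{R,h}$, which are indicators in case (II), such that
\[
\int\varphi_{R,h}=\rho+h\sigma_R+o(\sigma_R),\qquad
\int|\varphi_{R,h}-\varphi|=O(\sigma_R),
\]
and, under $\Pb_\varphi$,
\begin{equation}\label{e:lan}
\log\frac{\mathrm d\Pb_{\varphi_{R,h}}}{\mathrm d\Pb_\varphi}
=h\Delta_R-\frac{h^2}2+o_{\Pb}(1).
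\end{equation}
\end{theorem}

\begin{corollary}\label{cor:minimax}
In case (I), and in case (II) with $d\ge2$,
\[
\lim_{M\to\infty}\ \liminf_{R\to\infty}\ \inf_U\
\sup_{\int|\varphi'-\varphi|\le M\sigma_R}
\frac{\E_{\varphi'}(U-\rho')^2}{\sigma_R^2}=1,
\]
where the infimum is over all estimators and $\rho'=\int\varphi'$. For each $M$
the supremum tends to one for $U=\hat\rho$ in case (I) and for $U=\tilde\rho$
in case (II). The same holds in case (II) with $d=1$ if $\varphi'$ is
restricted to indicators of sets with perimeter at most $\Per(\Omega)$.
\end{corollary}

So one estimator is efficient for all $\Omega$ simultaneously, and the bound
depends on $\Omega$ only through its perimeter. By the isoperimetric
inequality, the most repulsive DPP has the smallest bound for a given $\rho$.

\begin{remark}\label{rem:count}
Let $\Omega$ have finite perimeter and let $S$ be any convex body. Then the
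count has efficiency zero. Indeed, $Rs(q/R)\to\frac12\int|n\cdot q|\dd\gamma$
by \eqref{e:narrow} below. This limit is a norm in $q$, because $1_\Omega$ is
not invariant in any direction. Also $1_S\notin H^{1/2}$, because the volume of
the symmetric difference of $S$ and $S+x$ is of order $|x|$. By \eqref{e:var}
and Fatou's lemma, $R^{1-d}\Var N\to\infty$. As $N$ is a sum of independent
Bernoulli variables, it is asymptotically normal, and so
\[
R^{(d+1)/2}|\hat\rho-\rho|\to\infty\quad\text{in probability}.
\]
Conversely, little is lost by weighting when it is not needed. In case (I), on
a disc, $\tilde\rho$ has asymptotic efficiency $(\int w)^2/(\pi\int w^2)=8/9$.
\end{remark}

\begin{remark}
The reason for \eqref{e:lan} in case (II) is the following. Tilting by a slowly
varying function moves the boundary point of $\Omega$ with normal $n$. Near a
location $y$, the displacement is proportional to
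$\partial_n\mathcal H_nw(y)$, where $\mathcal H_n$ is the Hilbert transform
along lines parallel to $n$. On every chord of the ball the graph of $w$ is a
semicircle, and so $\partial_n\mathcal H_nw=1$ throughout the ball, for all
$n$. Within the window the tilted process therefore looks stationary. This
picture of boundary displacements comes from the bosonization of Fermi
surfaces in physics (Luther, 1979; Haldane, 1994). In one dimension, exchanging
a tilt for a change of variables goes back to Johansson (1988).
\end{remark}

\section{Likelihood inference for the most repulsive DPP}\label{sec:mle}

Let $\Omega_\rho$ be the ball of volume $\rho$ centred at the origin. This
gives the sine process for $d=1$ and the jinc-like process for $d=2$. No
non-zero function supported in $S_R$ has a compactly supported Fourier
transform, so $K=\iota^*1_{\Omega_\rho}(D)\iota$ has norm less than one. Hence
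(LMR, Section~2.5) the density with respect to the unit rate Poisson process is
\begin{equation}\label{e:density}
f_\rho(\{x_1,\dots,x_N\})=\e^{|S_R|}\det(I-K)\det[\tilde C(x_i,x_j)],
\end{equation}
where $\tilde C$ is the continuous kernel of $K(I-K)^{-1}$. Let $\ml$ maximize
\eqref{e:density} over a compact interval $\Theta\subset(0,\infty)$ that has
the true $\rho$ in its interior. The following is proved in
Appendix~\ref{app:mle}.

\begin{theorem}\label{thm:mle}
(a) For every convex body $S$ there is a $c>0$ such that, for all large $R$
and all $z>0$,
\[
\Pb\big(R^{(d+1)/2}|\ml-\rho|>z\big)\le\e^{-cz}/c .
\]
(b) Let $S$ be the unit ball, and use \eqref{e:sigma} with
$\Per(\Omega_\rho)=d\,\omega_d^{1/d}\rho^{1-1/d}$. Then for every $M$,
\[
\sup_{|h|\le M}\Big|\log\frac{f_{\rho+h\sigma_R}}{f_\rho}
-h\Delta_R+\frac{h^2}2\Big|=o_{\Pb}(1),
\qquad \ml=\tilde\rho+o_{\Pb}(\sigma_R).
\]
Moreover, $(\ml-\rho)/\sigma_R$ converges to $N(0,1)$, in distribution and with
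all moments, and $2\log(f_{\ml}/f_\rho)$ converges in distribution to
$\chi^2_1$.
\end{theorem}

By (b), knowing that $\Omega$ is a ball does not lower the bound in
Corollary~\ref{cor:minimax}, and likelihood inference can be carried out
without a spectral decomposition. The periodic approximation of LMR cannot show
this, since it replaces the model by one in which $N$ is fixed by the
parameter.

\section{Concluding remarks}\label{sec:conclusion}

For stationary DPPs, nonlinear estimators of the intensity never improve on the
order of accuracy of a weighted count. In cases (I) and (II) they do not
improve on the constant of the best linear estimator either. This supports the
use of the count for models that are not hyperuniform, and it suggests using
$\tilde\rho$ for very regular patterns.

For a hyperuniform DPP on a rectangle we have obtained the optimal rate, and
shown that the MLE attains it in the most repulsive model, but we have not
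found the optimal constant. We conjecture that a linear estimator is efficient
there too. The proof for the ball does not extend, since it needs a weight that
is a semicircle on every chord. The constant is also open for sets $\Omega$ of
infinite perimeter. Finally, processes such as the Ginibre process, whose law
is stationary although the kernel is not a function of $x-y$, are outside our
setting.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:hell}}\label{app:hellinger}

Let $J_1,J_2$ be isometries from a separable Hilbert space into $L^2(E)$, where
the measure space $E$ contains $S$. Suppose that $K_i$ is the compression of
$J_iJ_i^*$ to $L^2(S)$. We claim that
\begin{equation}\label{e:iso}
\dH(\Pb_1,\Pb_2)^2\le2\|J_1-J_2\|_2^2 .
\end{equation}
Take an orthonormal basis $(e_k)$ and put
$\Psi_i=\det[(J_ie_k)(x_l)]_{k,l\le m}/\sqrt{m!}$. Then $|\Psi_i|^2$ is the
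density on $E^m$ of the projection DPP spanned by $J_ie_1,\dots,J_ie_m$. We
have $\int|\Psi_1\Psi_2|\ge|\det G|$, where $G$ is the contraction
$[\langle J_1e_k,J_2e_l\rangle]_{k,l\le m}$, and
\[
1-|\det G|\le1-|\det G|^2\le\tr(I-G^*G)\le2\operatorname{Re}\tr(I-G)
=\sum_{k\le m}\|(J_1-J_2)e_k\|^2 .
\]
So \eqref{e:iso} holds for the two projection DPPs, and hence for their
restrictions to $S$. As $m$ grows, the kernels of the restrictions increase to
$K_i$ and so converge in trace norm. The Laplace functionals are Fredholm
determinants, so the laws converge weakly to $\Pb_i$. The Hellinger distance is
weakly lower semicontinuous, and \eqref{e:iso} follows.

For (a) we may assume $\|\Pi_1-\Pi_2\|_2<1$. Then $\Pi_2$ maps $\Ran\Pi_1$
isomorphically onto $\Ran\Pi_2$. Let $J_1$ be the inclusion of $\Ran\Pi_1$, and
let $\Pi_2J_1=J_2\Gamma$ be the polar decomposition. Then $J_2^*J_1=\Gamma$,
$0\le\Gamma\le I$, and
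\[
\|J_1-J_2\|_2^2=2\tr(I-\Gamma)\le2\tr(I-\Gamma^2)=2\|(I-\Pi_2)\Pi_1\|_2^2
\le2\|\Pi_1-\Pi_2\|_2^2 .
\]

For (b) let $E$ be two copies of $S$ and let
$J_if=(K_i^{1/2}f,(I-K_i)^{1/2}f)$. Apply to both components the inequality of
Araki and Yamagami (1981), which states that for bounded operators
$\|(V_1^*V_1)^{1/2}-(V_2^*V_2)^{1/2}\|_2\le\sqrt2\,\|V_1-V_2\|_2$.

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

An affine image of a stationary DPP is a stationary DPP, and $\rho$,
$\tilde\rho$ and $1/|S|$ are all multiplied by the same factor. By John's
theorem on the ellipsoid of maximal volume, we may therefore assume that
$w_S=w$ and $S\subset\{|x|\le d\}$. Write $\sigma=\sigma_S(\varphi)$. In this
appendix the constants in $\lesssim$ and $\asymp$ depend only on $d$.

\paragraph{Step 1: the size of $\sigma$.}
For $a,b,c\in[0,1]$ we have $a(1-c)\le a(1-b)+b(1-c)$. Thus
$s(p+q)\le s(p)+s(q)$, and for any fixed $r>0$,
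\begin{equation}\label{e:subadd}
s(q)\lesssim(1+|q|)\int_{|p|\le r}s(p)\dd p .
\end{equation}
For $|q|\le r/2$ this follows by averaging $s(q)\le s(p)+s(q-p)$ over
$|p|\le r/2$, and a general $q$ is split into equal pieces of length at most
$r/2$. Since $\hat w(0)>0$, \eqref{e:var}, \eqref{e:half} and \eqref{e:subadd}
give
\begin{equation}\label{e:size}
\sigma^2\asymp\int_{|q|\le1}s(q)\dd q,\qquad s(q)\lesssim(1+|q|)\sigma^2 .
\end{equation}

We also have $\sigma^2\gtrsim1$. To see this, define $\ell$ by
$\rho\ell^d=c_0$, where $c_0$ is a small constant. Then $\ell\le1$ because
$\rho|S|\ge1$. Since $|C_0|\le\rho$, the variance of $\sum w(x/\ell)$ is at
least $c_0\int w^2-c_0^2(\int w)^2\gtrsim1$. By \eqref{e:size}, the same
variance is $\ell^d\int|\hat w(q)|^2s(q/\ell)\dd q\lesssim\sigma^2$.

\paragraph{Step 2: a local average.}
Use $s(q)\le\sum_js(q_je_j)$, where $e_j$ are the coordinate vectors, and apply
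\eqref{e:subadd} on each axis. For some $j$, say $j=1$, we get
\[
\int_{-1}^1(1-|z|)s(ze_1)\dd z\gtrsim\sigma^2 .
\]
For $u\in[0,1)$, cut each line parallel to $e_1$ into the segments
$u+k\le\xi_1<u+k+1$, $k\in\mathbb Z$. Let $g(\xi)$ be the average of $\varphi$
over the segment containing $\xi$. The integral above is the mean over $u$ of
$\theta=\int\varphi(1-g)$. We may thus fix $u$ so that
$\theta\gtrsim\sigma^2\gtrsim1$. Since $\int g=\int\varphi$ and
$\int g^2=\int\varphi g$,
\begin{equation}\label{e:theta}
\int(1-\varphi)g=\theta,\qquad\int(\varphi-g)^2\le\theta .
\end{equation}

\paragraph{Step 3: the alternative.}
We reweight $\varphi$ and $1-\varphi$, and then transport them so that they
again add up to one. (This combination of reweighting and transport is the one
behind the distance of Liero et al., 2018.) For $0<t\le1/2$ put
\[
a_1=\varphi\{1+t(1-g)\},\qquad a_0=(1-\varphi)(1-tg),\qquad
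a_0+a_1=1+t(\varphi-g).
\]
Let $\tau(\xi)$ be $t$ times the integral of $\varphi-g$ along the segment
containing $\xi$, from its left end to $\xi$. The map
$T(\xi)=\xi+\tau(\xi)e_1$ is a bi-Lipschitz bijection of each segment, with
derivative $a_0+a_1$. Also $|\tau|\le t$, and $\int\tau^2\le t^2\theta$ by the
Cauchy--Schwarz inequality and \eqref{e:theta}.

Define $\varphi'\circ T=a_1/(a_0+a_1)$. Then $0\le\varphi'\le1$, and $T$ maps
the measures $a_1\dd\xi$ and $a_0\dd\xi$ to $\varphi'\dd\xi$ and
$(1-\varphi')\dd\xi$. In particular, $\rho'=\int a_1=\rho+t\theta$. By
\eqref{e:size},
\[
\sigma_S(\varphi')^2\asymp\iint_{|T\xi-T\eta|\le1}a_1(\xi)a_0(\eta)\dd\xi\dd\eta
\le\tfrac32\int_{|q|\le2}s(q)\dd q\lesssim\sigma^2 .
\]

\paragraph{Step 4: the Hellinger distance.}
Apply Proposition~\ref{prop:hell}(b) with
\[
V_1f=\sqrt\varphi\,\hat f,\quad V_2f=\sqrt{a_1}\,\hat f\circ T,\quad
Y_1f=\sqrt{1-\varphi}\,\hat f,\quad Y_2f=\sqrt{a_0}\,\hat f\circ T .
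\]
We find
\[
\|V_1-V_2\|_2^2=\int\!\!\int_S
\big|\sqrt\varphi\,\e^{2\pi\ii\tau x_1}-\sqrt{a_1}\big|^2\dd x\dd\xi
\lesssim\int\varphi\tau^2+t^2\int\varphi(1-g)^2 ,
\]
and likewise
$\|Y_1-Y_2\|_2^2\lesssim\int(1-\varphi)\tau^2+t^2\int(1-\varphi)g^2$. Hence
$\dH(\Pb_\varphi,\Pb_{\varphi'})^2\lesssim t^2\theta$. Take
$t=c_1/\sqrt\theta$ with $c_1$ a small constant. Then $t\le1/2$, the distance
is at most $1/4$, and $\rho'-\rho=c_1\sqrt\theta\gtrsim\sigma$.

\section{Proof of Theorem~\ref{thm:lan} in case (I)}\label{app:I}

The following reduction is used in both cases. Let $\Qb_{R,h}$ have density
$\exp\{h\Delta_R-\Lambda_R(h)\}$ with respect to $\Pb_\varphi$, where
$\Lambda_R(h)=\log\E\e^{h\Delta_R}$. Suppose that, locally uniformly in $h$,
\begin{equation}\label{e:goal}
\Lambda_R''(h)\to1,\qquad\dH(\Pb_{\varphi_{R,h}},\Qb_{R,h})\to0 .
\end{equation}
The first limit gives $\Lambda_R(h)\to h^2/2$, and hence the convergence of
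$\Delta_R$. By the second, the two likelihood ratios differ by $o(1)$ in
$L^1(\Pb_\varphi)$. As $h\Delta_R-\Lambda_R(h)$ is tight, \eqref{e:lan}
follows.

In case (I) put $t=h/(\sigma_R|S_R|)=O(R^{-d/2})$ and
$\varphi_{R,h}=\chi_t\circ\varphi$. Since
$\chi_t(\lambda)-\lambda=\{t+O(t^2)\}\lambda(1-\lambda)$, the assertions on
$\int\varphi_{R,h}$ and $\int|\varphi_{R,h}-\varphi|$ hold. Write
$K=K_\varphi$. By dominated convergence,
\begin{equation}\label{e:leak}
\|\varphi(D)\iota-\iota K\|_2^2
=\int_{S_R}\int_{\R^d\setminus S_R}|C_0(x-y)|^2\dd x\dd y=o(R^d),
\end{equation}
and so $\tr K(I-K)=|S_R|s(0)+o(R^d)$. The law $\Qb_{R,h}$ has kernel
$\chi_t(K)$, and under it $\Var N=\e^{O(t)}\tr K(I-K)$. This gives the first
limit in \eqref{e:goal}.

For the second, let $r(\lambda)=\{1+(\e^t-1)\lambda\}^{-1/2}$,
$Z_1=r(\varphi(D))\iota$ and $Z_2=\iota\,r(K)$. The operators
\[
V_i=\e^{t/2}\varphi(D)^{1/2}Z_i,\qquad Y_i=\{I-\varphi(D)\}^{1/2}Z_i
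\]
factorize $K_{\varphi_{R,h}}$ and $\chi_t(K)$ as in
Proposition~\ref{prop:hell}(b). Expand $r$ in powers of $\e^t-1$ and use
$\|\varphi(D)^k\iota-\iota K^k\|_2\le k\|\varphi(D)\iota-\iota K\|_2$. By
\eqref{e:leak}, $\|Z_1-Z_2\|_2=O(t)\,o(R^{d/2})\to0$.

\section{Proof of Theorem~\ref{thm:lan} in case (II)}\label{app:II}

We show that tilting by the weighted count is almost a unitary conjugation of
the kernel, and that within the window this conjugation is almost a deformation
of $\Omega$. Put
\[
\Pi=1_\Omega(D),\qquad\delta=R^{(1-d)/2}\le1,\qquad w_R(x)=\delta\,w(x/R),\qquad
v=\frac{\Per(\Omega)}{4\pi}\int w .
\]
Then $\sqrt v\,\Delta_R$ is the centred version of $\sum w_R(x)$. Since $w_R$
vanishes outside $S_R$, the law $\Qb_{R,h}$ has kernel
$\iota^*\Pi_{tw_R}\iota$, where $t=h/\sqrt v$.

\subsection{Tilts and unitary conjugations}

\begin{lemma}\label{lem:rotate}
Let $F,B$ be bounded and self-adjoint, with $\|F\|\le t_0$ and
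\[
\epsilon=\|(I-\Pi)(F/2-\ii B)\Pi\|_2+\|[F,B]\|_2\le1 .
\]
Then $\|\Pi_F-\e^{\ii B}\Pi\e^{-\ii B}\|_2\lesssim\epsilon$, with a constant
depending only on $t_0$.
\end{lemma}

\begin{proof}
Let $G=F/2-\ii B$ and $G_0=G-(I-\Pi)G\Pi$. Then $\e^{G_0}$ maps $\Ran\Pi$ onto
itself. The self-adjoint part of $G_0$ has norm at most $t_0/2+1$, so
$\|\e^{zG_0}\|\lesssim1$ for $-1\le z\le1$. The operator
$M(z)=\e^{-\ii zB}\e^{zF/2}$ and its inverse are bounded in the same way, and
$M'=(G_0+E)M$, where
\[
E(z)=(I-\Pi)G\Pi+(\e^{-\ii zB}F\e^{\ii zB}-F)/2,\qquad\|E(z)\|_2\le\epsilon .
\]
Writing $M=M(1)$, we get $M-\e^{G_0}=\int_0^1\e^{(1-z)G_0}E(z)M(z)\dd z$, and
hence $\|M-\e^{G_0}\|_2\lesssim\epsilon$. The projection onto $M\Ran\Pi$ is
$\Pi'=\e^{-\ii B}\Pi_F\e^{\ii B}$, and
\begin{align*}
(I-\Pi)\Pi'&=(I-\Pi)(M-\e^{G_0})\Pi M^{-1}\Pi',\\
(I-\Pi')\Pi&=(I-\Pi')(\e^{G_0}-M)\Pi\e^{-G_0}\Pi .
\end{align*}
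The squared Hilbert--Schmidt norms of these operators add up to
$\|\Pi'-\Pi\|_2^2$.
\end{proof}

\subsection{Slowly varying operators}

Let $\mathcal M$ be the set of real Schwartz functions $m$ for which $\check m$
has compact support. It is uniformly dense in the real continuous functions
vanishing at infinity, and hence dense in the real space $L^2(\gamma)$. A
\emph{symbol} is a finite sum $b(y,\xi)=\sum_j\beta_j(y)m_j(\xi)$, with real
$\beta_j\in C_c^\infty(\R^d)$ and $m_j\in\mathcal M$. Let $B_R$ be the
self-adjoint operator with kernel
\begin{equation}\label{e:B}
\frac\delta2\sum_j\{\beta_j(x/R)+\beta_j(x'/R)\}\,\check m_j(x-x').
\end{equation}
Both this kernel and $\|B_R\|$ are $O(\delta)$. There is an $r_0\ge1$ such that
the kernel vanishes unless $|x-x'|\le r_0$ and $|x|,|x'|\le r_0R$. For a
function $a(y,\xi)$, with Fourier transform $\hat a(q,\xi)$ in $y$, define the
seminorm
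\[
\mathcal N(a)=\Big(\iint(n(\xi)\cdot q)_+|\hat a(q,\xi)|^2\dd q\dd\gamma(\xi)\Big)^{1/2}.
\]

\begin{lemma}\label{lem:limit}
For every symbol $b$,
\[
\|(I-\Pi)(w_R/2-\ii B_R)\Pi\|_2\to\mathcal N(w/2-\ii b),\qquad
\|[w_R,B_R]\|_2\to0 .
\]
Further, $\|(I-\Pi)w_R\Pi\|_2^2$ is at most $v$ and tends to $v$.
\end{lemma}

\begin{proof}
For fixed $q$, the signed measure
$R\{1_\Omega(\xi)-1_\Omega(\xi+q/R)\}\dd\xi$ is the average over $0\le z\le1$
of the translates of $(n\cdot q)\gamma$ by $-zq/R$. Its positive part
$\gamma_{R,q}$ is therefore at most the same average of $(n\cdot q)_+\gamma$.
On the other hand, every weak limit point of $\gamma_{R,q}$ is non-negative and
at least $(n\cdot q)\gamma$. So, against bounded continuous functions,
\begin{equation}\label{e:narrow}
\gamma_{R,q}=R\,1_\Omega(\xi)\{1-1_\Omega(\xi+q/R)\}\dd\xi
\ \longrightarrow\ (n\cdot q)_+\gamma ,
\end{equation}
and the total mass never exceeds its limit.

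In Fourier variables, the kernel of $w_R/2-\ii B_R$ from $\xi$ to $\xi+q/R$ is
$\delta R^dk_R(q,\xi)$, where
\[
k_R(q,\xi)=\tfrac12\hat w(q)-\tfrac\ii2\{\hat b(q,\xi)+\hat b(q,\xi+q/R)\}.
\]
As $\delta^2R^d=R$, the first squared norm equals
$\iint|k_R(q,\xi)|^2\dd\gamma_{R,q}(\xi)\dd q$. The inner integral is at most a
constant times $|q|(|\hat w(q)|^2+\sum_j|\hat\beta_j(q)|^2)$. The first limit
now follows from \eqref{e:narrow}, \eqref{e:half} and dominated convergence.

The same computation shows that $\|(I-\Pi)w_R\Pi\|_2^2$ is at most
$\mathcal N(w)^2$ and tends to it. On a line parallel to a unit vector $n$, $w$
has the form $(r^2-z^2)_+^{1/2}$. This function has integral $\pi r^2/2$ and
Fourier transform $rJ_1(2\pi rp)/(2p)$, and
$\int|p|\{rJ_1(2\pi rp)/(2p)\}^2\dd p=r^2/4$. Integrating over the lines gives
$\int|n\cdot q||\hat w(q)|^2\dd q=\int w/(2\pi)$. Hence $\mathcal N(w)^2=v$.

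Finally, by \eqref{e:B},
\[
\|[w_R,B_R]\|_2^2=O(\delta^4R^d)\sup_{|z|\le r_0/R}\int|w(y+z)-w(y)|^2\dd y .
\]
By \eqref{e:half} and dominated convergence the integral is $o(|z|)$, so the
right side is $o(R^{1-d})$.
\end{proof}

\subsection{Choice of the symbol}

Let $u\in\mathcal M^d$ be a vector field. We say that a symbol $b$
\emph{extends} $u$ if there is an $\eta>0$ such that
$b(y,\xi)=2\pi\,y\cdot u(\xi)$ whenever $|y|\le1+\eta$.

\begin{lemma}\label{lem:symbol}
The infimum of $\mathcal N(w/2-\ii b)$ over the symbols $b$ extending $u$ is
$\lesssim\|4\pi u-n\|_{L^2(\gamma)}$, with a constant depending only on $d$.
\end{lemma}

\begin{proof}
For a unit vector $n$, let $\mathcal H_n$ be the Fourier multiplier
$-\ii\operatorname{sgn}(n\cdot q)$. The Hilbert transform of
$(r^2-z^2)_+^{1/2}$ equals $z$ for $|z|<r$. So for $1<\lambda<2$, the function
$w_\lambda(y)=(\lambda^2-|y|^2)_+^{1/2}$ satisfies
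\[
\mathcal H_nw_\lambda(y)=y\cdot n\qquad\text{for }|y|<\lambda\text{ and every }n .
\]
Put $\eta=(\lambda-1)/4$. Let $\bar w$ be the convolution of $w_\lambda$ with a
smooth even probability density supported in $|y|\le\eta$. Then
$\mathcal H_n\bar w(y)=y\cdot n$ for $|y|\le1+2\eta$, and $\bar w\to w$ in
$H^{1/2}$ as $\lambda\to1$. Put
$b_0(y,\xi)=\frac12\mathcal H_{n(\xi)}\bar w(y)$. The Fourier transform of
$\bar w/2-\ii b_0$ vanishes where $n\cdot q>0$, so
$\mathcal N(\bar w/2-\ii b_0)=0$.

Fix a real $\zeta\in C_c^\infty(\R^d)$ equal to one on $|y|\le2$, and write
$b_0=\frac12\zeta(y)\,y\cdot n(\xi)+b_1$. Then $b_1\in L^2(\gamma;H^1)$, and
$b_1$ vanishes for $|y|\le1+2\eta$. It is therefore a limit in
$L^2(\gamma;H^1)$ of symbols $b_2$ whose factors $\beta_j$ are supported in
$|y|>1+\eta$. The symbol $b=2\pi\zeta(y)\,y\cdot u(\xi)+b_2$ extends $u$, and
\[
\mathcal N(w/2-\ii b)\le\tfrac12\mathcal N(w-\bar w)+\mathcal N(b_1-b_2)
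+\tfrac12\mathcal N\big(\zeta(y)\,y\cdot(4\pi u-n)\big).
\]
The first two terms can be made arbitrarily small, and the third is
$\lesssim\|4\pi u-n\|_{L^2(\gamma)}$.
\end{proof}

\subsection{Deformation of the spectral set}

Let $\Phi_\varepsilon$ be the flow of $u\in\mathcal M^d$. The operators
$\hat f\mapsto|\det D\Phi_{-\varepsilon}|^{1/2}\,\hat f\circ\Phi_{-\varepsilon}$
form a unitary group $\e^{\ii\varepsilon A}$, and
\[
\e^{\ii\varepsilon A}\,\Pi\,\e^{-\ii\varepsilon A}=1_{\Phi_\varepsilon\Omega}(D).
\]
If $f\in L^2$ has compact support, then $\hat f\in H^1$, so $f$ is in the domain
of $A$. Differentiation gives $Af=\pi\{x\cdot u(D)+u(D)\cdot x\}f$. Thus $A$
has kernel $\pi(x+x')\cdot\check u(x-x')$.

\begin{lemma}\label{lem:main}
Let $t=h/\sqrt v$ and $\varepsilon=tR^{-(d+1)/2}$. For every $t_0>0$,
\[
\limsup_{R\to\infty}\sup_{|t|\le t_0}
\dH(\Pb_{\Phi_\varepsilon\Omega},\Qb_{R,h})\lesssim\|4\pi u-n\|_{L^2(\gamma)},
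\]
with a constant depending only on $d$ and $t_0$. Moreover,
$\Lambda_R''(h)\to1$ locally uniformly in $h$.
\end{lemma}

\begin{proof}
Let $b$ extend $u$ and put $B=tB_R$. Take $r_0$ so large that $\check u$ is
supported in $|x|\le r_0$. The kernels of $\varepsilon A$ and $B$ agree for
$|x|,|x'|\le(1+\eta)R$. The range of $B^k\iota$ consists of functions supported
in $|x|\le\min(R+kr_0,r_0R)$. Hence $(\varepsilon A-B)B^k\iota=0$ when
$(k+1)r_0\le\eta R$. On functions supported in $|x|\le r_0R$, the operator
$\varepsilon A-B$ has Hilbert--Schmidt norm $O(R^{d/2})$. Duhamel's formula
gives
\begin{align*}
\|(\e^{-\ii\varepsilon A}-\e^{-\ii B})\iota\|_2
&\le\int_0^1\|(\varepsilon A-B)\e^{-\ii zB}\iota\|_2\dd z\\
&\le O(R^{d/2})\sum_{k>\eta R/r_0-1}\frac{\|B\|^k}{k!}\to0 ,
\end{align*}
uniformly in $|t|\le t_0$.

Let $\Pb'$ be the DPP with kernel $\iota^*\e^{\ii B}\Pi\e^{-\ii B}\iota$. Apply
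Proposition~\ref{prop:hell}(b) with $V_i=\Pi J_i$ and $Y_i=(I-\Pi)J_i$, where
$J_1=\e^{-\ii\varepsilon A}\iota$ and $J_2=\e^{-\ii B}\iota$. This shows that
$\dH(\Pb_{\Phi_\varepsilon\Omega},\Pb')\to0$ uniformly in $t$. By
Proposition~\ref{prop:hell}(a), Lemma~\ref{lem:rotate} with $F=tw_R$, and
Lemma~\ref{lem:limit},
\[
\limsup_{R\to\infty}\sup_{|t|\le t_0}\dH(\Pb',\Qb_{R,h})
\lesssim\mathcal N(w/2-\ii b).
\]
(If $\epsilon>1$ in Lemma~\ref{lem:rotate}, use $\dH\le\sqrt2$.) The constant
does not depend on $b$, so the first assertion follows from
Lemma~\ref{lem:symbol}.

For the second, choose $u$ and $b$ so that $\mathcal N(w/2-\ii b)$ is
arbitrarily small. Up to errors that are arbitrarily small for large $R$,
uniformly in $|t|\le t_0$, the three quantities
\[
\|[\Pi_{tw_R},w_R]\|_2,\qquad\|[\Pi,\e^{-\ii B}w_R\e^{\ii B}]\|_2,\qquad
\|[\Pi,w_R]\|_2
\]
coincide. The first comparison uses Lemma~\ref{lem:rotate} and $\|w_R\|\le1$,
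and the second uses $\|[w_R,B]\|_2\to0$. Half the square of the last quantity
tends to $v$, and \eqref{e:second} completes the proof.
\end{proof}

\subsection{Conclusion of the proof}

For fixed $u$, as $\varepsilon\to0$,
\begin{align}
|\Phi_\varepsilon\Omega|&=\rho+\varepsilon\int u\cdot n\dd\gamma+O(\varepsilon^2),
\label{e:volume}\\
\int|1_{\Phi_\varepsilon\Omega}-1_\Omega|
&\le\{1+o(1)\}|\varepsilon|\sup|u|\,\Per(\Omega).\notag
\end{align}
The first relation follows from
$\det D\Phi_\varepsilon=1+\varepsilon\dv u+O(\varepsilon^2)$. The second follows
by mollifying $1_\Omega$ and integrating its gradient along the flow. If
$4\pi u=n$ almost everywhere for $\gamma$, the linear term in \eqref{e:volume}
is exactly $h\sigma_R$.

Choose $u_k\in\mathcal M^d$ with $\sup|4\pi u_k|\le2$ and
$\|4\pi u_k-n\|_{L^2(\gamma)}\to0$. Let $\varphi_{R,h}$ be the indicator of
$\Phi_\varepsilon\Omega$ for the field $u_{k(R)}$. If $k(R)\to\infty$ slowly
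enough, Lemma~\ref{lem:main} gives \eqref{e:goal}, and the two relations above
give the remaining assertions of Theorem~\ref{thm:lan}.

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:cor}

The local asymptotic minimax theorem (H\'ajek, 1972; van der Vaart and Wellner,
1996, Theorem~3.11.5) says the following. If \eqref{e:lan} holds for each $h$,
with $\Delta_R$ asymptotically $N(0,1)$, then for any statistics $Z_R$,
\[
\sup_F\ \liminf_{R\to\infty}\ \max_{h\in F}\ \E_{\varphi_{R,h}}(Z_R-h)^2\ge1,
\]
where $F$ ranges over the finite subsets of $\R$. Taking
$Z_R=(U-\rho)/\sigma_R$ gives the lower bound. When $d=1$, note that the flow
preserves the number of boundary points of $\Omega$.

Replacing $\varphi$ by $\varphi'$ changes $s$ by at most
$2\int|\varphi'-\varphi|$. By \eqref{e:var}, the variance of either estimator
then changes by $O(MR^{-d}\sigma_R)$. This is $o(\sigma_R^2)$ in case (I), and
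in case (II) with $d\ge2$. For $d=1$, the last assertion of
Lemma~\ref{lem:limit} bounds the variance of $\tilde\rho$ by $\sigma_R^2$ for
every set with perimeter at most $\Per(\Omega)$.

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

We follow the scheme of Ibragimov and Has'minskii (1981). Constants may depend
on $S$ and $\Theta$.

\paragraph{Regularity.}
Let $\tau$ be the radius of $\Omega_\rho$. Then $K=V^*V$, where $Vf$ is the
function $\tau^{d/2}\hat f(\tau\xi)$ on the unit ball. The operator $V$ is
smooth in $\rho$ in Hilbert--Schmidt norm. So the Fredholm determinant in
\eqref{e:density} is smooth in $\rho$, and so is the kernel $\tilde C$ of
$K+K(I-K)^{-1}K$. At distinct points,
$\det[\tilde C(x_i,x_j)]\ge\det[C_0(x_i-x_j)]>0$, because distinct exponentials
are linearly independent on a ball. Thus $f_\rho$ is positive and smooth in
$\rho$.

\paragraph{A bound on the information.}
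For large $R$ and $|\varepsilon|\le1/(2R)$, the map
\[
T(\xi)=\xi+\varepsilon\big(1-R\big||\xi|-\tau\big|\big)_+\,\xi/|\xi|
\]
is a bi-Lipschitz bijection taking $\Omega_\rho$ to the ball of radius
$\tau+\varepsilon$. It is the identity outside a shell of volume $O(1/R)$, and
its Jacobian is $J=1+O(R\varepsilon)$. In Proposition~\ref{prop:hell}(b), let
$V_1f$ and $V_2f$ be the restrictions of $\hat f$ and $\sqrt J\,\hat f\circ T$
to $\Omega_\rho$, and let $Y_1f$ and $Y_2f$ be their restrictions to the
complement. As in Step~4 of Appendix~\ref{app:all}, the squared Hellinger
distance is $\lesssim R^d\cdot R^{-1}\cdot(R\varepsilon)^2$, uniformly over
$\Theta$.

Define $\sigma_R$ by \eqref{e:sigma} at the true $\rho$, also when $S$ is not a
ball, and put $Y_R(h)=(f_{\rho+h\sigma_R}/f_\rho)^{1/2}$. Letting
$\varepsilon\to0$ and using Fatou's lemma gives
\begin{equation}\label{e:info}
\E\,Y_R'(h)^2\lesssim1\qquad\text{whenever }\rho+h\sigma_R\in\Theta .
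\end{equation}

\paragraph{Proof of (a).}
In the notation of Section~\ref{sec:tilt},
\[
(I-\Pi_{tf})f\Pi_{tf}=(I-\Pi_{tf})\e^{tf/2}\,(I-\Pi)f\Pi\,\e^{-tf/2}\Pi_{tf}.
\]
Take $f=R^{(1-d)/2}w_{S_R}$. Then $|f|\le1$, and $\Var\sum f(x)\lesssim1$ by
\eqref{e:var}, \eqref{e:half} and $s(q)\lesssim|q|$. So \eqref{e:second} is
bounded for $|t|\le1$. It follows that under each intensity $\rho'\in\Theta$,
the variable $(\tilde\rho-\rho')/\sigma_R$ has exponential tails, uniformly in
$R$ and $\rho'$.

Let $L$ be an interval of admissible values of $h$, of length one and at
distance $z\ge1$ from the origin. Let
$\mathcal A=\{|\tilde\rho-\rho|\le z\sigma_R/2\}$. Then
$\Pb(\mathcal A^c)\lesssim\e^{-cz}$. For $h\in L$, the quantity
$\E\{1_{\mathcal A}Y_R(h)^2\}$ is the probability of $\mathcal A$ under the
intensity $\rho+h\sigma_R$, so it is also $\lesssim\e^{-cz}$. Now
\[
\sup_LY_R^2\le\int_LY_R^2+2\int_L|Y_RY_R'| .
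\]
By \eqref{e:info} and the Cauchy--Schwarz inequality,
$\E(1_{\mathcal A}\sup_LY_R^2)\lesssim\e^{-cz/2}$. Hence
$\Pb(\sup_LY_R\ge1)\lesssim\e^{-cz/2}$. Since $Y_R\ge1$ at the maximizer,
summing over a cover by such intervals proves (a).

\paragraph{Proof of (b).}
Choose a radial $m\in\mathcal M$ whose radial derivative at radius $\tau$ is
$1/(4\pi)$, and put $u=\nabla m$. Then $4\pi u=n$ on the boundary of
$\Omega_\rho$, and $\Phi_\varepsilon\Omega_\rho$ is a ball centred at the
origin. By \eqref{e:volume}, its volume is exactly $\rho+h\sigma_R$ for some
$\varepsilon=t_RR^{-(d+1)/2}$ with $t_R\to h/\sqrt v$.
Lemma~\ref{lem:main} and the reduction in Appendix~\ref{app:I} now give, for
each $h$,
\[
Y_R(h)-\exp(h\Delta_R/2-h^2/4)=o_{\Pb}(1).
\]
By \eqref{e:info}, the H\"older constant of order $1/2$ of the left side on
$[-M,M]$ is bounded in probability. So the convergence is uniform on $[-M,M]$,
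and taking logarithms gives the expansion in (b). The approximating parabola
has its maximum $\Delta_R^2/2$ at $h=\Delta_R$, and $(\ml-\rho)/\sigma_R$ is
tight by (a). Therefore
\[
(\ml-\rho)/\sigma_R=\Delta_R+o_{\Pb}(1),\qquad
2\log(f_{\ml}/f_\rho)=\Delta_R^2+o_{\Pb}(1).
\]
Convergence of the moments follows from the tail bound in (a).

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Adenstedt, R.~K. (1974). On large-sample estimation for the mean of a
stationary random sequence. \emph{Ann. Statist.} 2, 1095--1107.
\item Araki, H. and S. Yamagami (1981). An inequality for Hilbert--Schmidt
norm. \emph{Comm. Math. Phys.} 81, 89--96.
\item Baraud, Y. (2013). Estimation of the density of a determinantal process.
\emph{Confluentes Math.} 5, 3--21.
\item Bardenet, R. and A. Hardy (2020). Monte Carlo with determinantal point
processes. \emph{Ann. Appl. Probab.} 30, 368--417.
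\item Biscio, C.~A.~N. and J.-F. Coeurjolly (2016). Standard and robust
intensity parameter estimation for stationary determinantal point processes.
arXiv:1603.07460.
\item Biscio, C.~A.~N. and F. Lavancier (2016). Quantifying repulsiveness of
determinantal point processes. \emph{Bernoulli} 22, 2001--2028.
\item Biscio, C.~A.~N. and F. Lavancier (2017). Contrast estimation for
parametric stationary determinantal point processes. \emph{Scand. J. Stat.}
44, 204--229.
\item Brunel, V.-E., A. Moitra, P. Rigollet and J. Urschel (2017). Maximum
likelihood estimation of determinantal point processes. arXiv:1701.06501.
\item Bufetov, A.~I. (2012). Multiplicative functionals of determinantal
processes. \emph{Russian Math. Surveys} 67, 181--182.
\item Deleporte, A. and G. Lambert (2021). Universality for free fermions and
the local Weyl law for semiclassical Schr\"odinger operators. arXiv:2109.02121.
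\item Getoor, R.~K. (1961). First passage times for symmetric stable processes
in space. \emph{Trans. Amer. Math. Soc.} 101, 75--90.
\item Gioev, D. and I. Klich (2006). Entanglement entropy of fermions in any
dimension and the Widom conjecture. \emph{Phys. Rev. Lett.} 96, 100503.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in
estimation. \emph{Proc. Sixth Berkeley Symp.} 1, 175--194.
\item Haldane, F.~D.~M. (1994). Luttinger's theorem and bosonization of the
Fermi surface. In \emph{Perspectives in Many-Particle Physics}. North-Holland.
\item Hough, J.~B., M. Krishnapur, Y. Peres and B. Vir\'ag (2006).
Determinantal processes and independence. \emph{Probab. Surv.} 3, 206--229.
\item Ibragimov, I.~A. and R.~Z. Has'minskii (1981). \emph{Statistical
Estimation: Asymptotic Theory}. Springer.
\item Johansson, K. (1988). On Szeg\H{o}'s asymptotic formula for Toeplitz
determinants and generalizations. \emph{Bull. Sci. Math.} 112, 257--304.
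\item Lavancier, F., J. M{\o}ller and E. Rubak (2015). Determinantal point
process models and statistical inference. \emph{J. R. Stat. Soc. B} 77,
853--877. Extended version: arXiv:1205.4818.
\item Liero, M., A. Mielke and G. Savar\'e (2018). Optimal entropy-transport
problems and a new Hellinger--Kantorovich distance between positive measures.
\emph{Invent. Math.} 211, 969--1117.
\item Luther, A. (1979). Tomonaga fermions and the Dirac equation in three
dimensions. \emph{Phys. Rev. B} 19, 320--330.
\item Maggi, F. (2012). \emph{Sets of Finite Perimeter and Geometric
Variational Problems}. Cambridge University Press.
\item M{\o}ller, J. and E. O'Reilly (2021). Couplings for determinantal point
processes and their reduced Palm distributions with a view to quantifying
repulsiveness. \emph{J. Appl. Probab.} 58, 469--483.
\item Poinas, A. and F. Lavancier (2023). Asymptotic approximation of the
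likelihood of stationary determinantal point processes. \emph{Scand. J. Stat.}
50, 842--874.
\item Powers, R.~T. and E. St{\o}rmer (1970). Free states of the canonical
anticommutation relations. \emph{Comm. Math. Phys.} 16, 1--33.
\item Samarov, A. and M.~S. Taqqu (1988). On the efficiency of the sample mean
in long-memory noise. \emph{J. Time Series Anal.} 9, 191--200.
\item Soshnikov, A. (2002). Gaussian limit for determinantal random point
fields. \emph{Ann. Probab.} 30, 171--187.
\item Torquato, S., A. Scardicchio and C.~E. Zachary (2008). Point processes in
arbitrary dimension from fermionic gases, random matrix theory, and number
theory. \emph{J. Stat. Mech.}, P11019.
\item van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\end{list}

\end{document}
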